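# On the Error Floor of Yule–Walker Kalman Tracking of Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to track a fading channel is to fit an autoregressive model of order $p$ by the Yule–Walker equations and to run the Kalman filter of that model. We determine the limiting error of this tracker as $p\to\infty$ for general Doppler spectra. Unless the spectrum is purely singular, the tracker approaches the optimal causal filter if and only if the reflection coefficients tend to zero. It therefore fails for every band-limited channel with a spectral density, even when the covariances are known exactly. For the Jakes channel with Doppler frequency $\omega$ and signal-to-noise ratio $S$, its normalized error is $1-\sqrt{S/(S+2)}+O(\omega)$, uniformly in $p$, whereas the optimal error vanishes with $\omega$. Multiplying the process noise variance by $1/\omega$ removes this floor. The modified tracker is asymptotically optimal as $\omega\to0$ when $p/\log(1/\omega)\to\infty$, and this condition on the order is necessary for every linear time-invariant tracker.

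## I. Introduction

Kalman tracking of a wireless channel needs a state-space model. The usual choice is an autoregressive (AR) model whose first $p+1$ covariances match those of the channel [2], [3]. Vinogradova, Fodor and Hammarberg [1] estimate its coefficients by averaging over time and over antennas. On a simulated AR(2) substitute for the Jakes channel, their tracker comes close to the filter that knows the model. They leave broader channel models for further study. Physical channels have a maximum Doppler shift, so they are not autoregressive of any order. The question is then whether accurate coefficients, at a large enough order, give accurate tracking.

For spectral densities bounded away from zero, AR approximation of Wiener filters is studied in [8]. For the Jakes spectrum, poor performance of correlation matching was reported in [4], [5]. Approximate error formulas and better tunings were derived for $p=1$ in [6] and for $p=2$ in [7]. These results do not say whether the loss disappears at high order, which spectra suffer from it, or how many states a good tracker needs.

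This paper answers these three questions. Theorem 1 gives the limiting error, and Theorem 2 characterizes the spectra for which it is optimal. Theorem 3 shows that in slow Jakes fading all orders share one error floor, which is within $0.82$ dB of ignoring past observations altogether. Theorem 4 removes the floor and identifies the necessary and sufficient order.

The main tool is Lemma 2, a limit law for the oscillation of the fitted AR spectrum that holds for an arbitrary spectral measure. Several results on orthogonal polynomials are close to it. Oscillatory asymptotics are classical on arcs under a Szegő condition [12], and on an interval for almost everywhere positive weights [11]. Khrushchev [10] proved that the Schur approximants converge in measure exactly when the measure is singular or its reflection coefficients tend to zero, and Theorem 2 is a filtering counterpart of that result. Lemma 2(a) is the Breimesser–Pearson–Remling theorem [13] in its unit-circle form [14], which our argument yields along the way. The device of bounding both a quantity and its reciprocal is borrowed from proofs of Rakhmanov's theorem [9], [11].

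Section II sets up the model, and Section III states the general results. Section IV treats the Jakes channel, Section V evaluates the formulas, and Section VI concludes. The proofs are in the Appendix.

## II. System Model

### A. Channel and observations

As in [1], the antennas see independent copies of
$$y(t)=h(t)+w(t).$$
Here $h$ is a centered stationary circular Gaussian process of unit variance, and $w$ is independent white $\mathcal{CN}(0,\sigma^2)$ noise. The signal-to-noise ratio (SNR) is $S=\sigma^{-2}$.

Let $m$ be the uniform probability measure on the circle $\mathbb T=\{z=e^{i\theta}\}$, and write
$$r(k)=\mathbb E[h(t)\overline{h(t-k)}]=\int z^{-k}d\mu,\qquad d\mu=f\,dm+d\mu_s,\qquad \Sigma=\{f>0\},$$
with $\mu_s$ singular. We assume only that $\mu$ has infinite support, so that the Yule–Walker equations have a unique solution at every order. The channel is *band-limited* if $\mu$ vanishes on some open arc.

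### B. Trackers and the Wiener bound

Let $z$ also denote the unit delay. A *tracker* is a filter $\hat h=(1-W(z))y$, where $W$ is rational without poles in $|z|\le1$. It has *order at most $p$* if $W$ is a ratio of polynomials of degree at most $p$. This covers every stable linear time-invariant filter with $p$ states. Its mean square error is
$$M(W)=\int|W|^2d\mu+\sigma^2\int|1-W|^2dm. \tag{1}$$

Put $L_*=\int\log(1+Sf)\,dm$. By the Kolmogorov–Szegő formula, the innovation of $y$ has variance $\sigma^2e^{L_*}$. The best causal estimate of $w(t)$ is therefore $e^{-L_*}$ times this innovation, and the least causal error is the *Wiener bound*
$$M_*=\sigma^2(1-e^{-L_*}).$$
Let $D\in H^2$ be the outer function with $|D|^2=1+Sf$ and $D(0)=e^{L_*/2}$. Expanding the square gives
$$M(W)-M_*=\sigma^2\int|WD-e^{-L_*/2}|^2dm+\int|W|^2d\mu_s. \tag{2}$$

### C. The AR coefficients and the Kalman tracker

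Let $a_{p,1},\dots,a_{p,p}$ solve $r(k)=\sum_{i=1}^p a_{p,i}r(k-i)$ for $1\le k\le p$, and let $q_p$ be the resulting prediction error variance. The numbers $a_{p,p}$ are the *reflection coefficients*.

For $\lambda>0$, consider the steady-state Kalman filter designed with these coefficients, process noise variance $\lambda q_p$ and observation noise variance $\sigma^2$. We denote its error on the true channel by $M_p(\lambda)$. The standard tracker has $\lambda=1$. The filter depends on the two variances only through their ratio, so varying $\lambda$ covers every tuning of them.

For fixed $p$, the sample covariances used in [1] converge in probability as the numbers of antennas and time samples grow. The steady-state error is continuous in the covariances used for the design. Thus $M_p(\lambda)$ is the error that remains once estimation is perfect.

Define
$$\varphi_p^*(z)=q_p^{-1/2}\Big(1-\sum_{i=1}^p a_{p,i}z^i\Big),\qquad \varphi_p(z)=z^p\,\overline{\varphi_p^*(1/\bar z)},$$
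$$f_p=|\varphi_p|^{-2},\qquad d\nu_p=|\varphi_p|^2d\mu,\qquad b_p=z\varphi_p/\varphi_p^*.$$
Then $f_p$ is the fitted AR spectrum. The probability measure $\nu_p$ is the true spectrum of the normalized residual, which the Kalman filter assumes to be white. We use two known facts.

**(F1)** [9, Ch. 1]. The $\varphi_p$ are orthonormal in $L^2(\mu)$, the polynomial $\varphi_p^*$ has no zeros in $|z|\le1$, and $\int z^{-k}f_p\,dm=r(k)$ for $|k|\le p$.

**(F2)** (Geronimus' theorem and Khrushchev's formula [9], [10, Thm. 3]). There are analytic self-maps $F_p$ of the unit disk such that, with $\alpha_p=F_p(0)$,
$$|\alpha_p|=|a_{p+1,p+1}|,\qquad F_p=\frac{\alpha_p+zF_{p+1}}{1+\bar\alpha_pzF_{p+1}},\qquad \int\frac{\xi+z}{\xi-z}\,d\nu_p(\xi)=\frac{1+b_pF_p}{1-b_pF_p}.$$

## III. Tracking Error at Large Order

### A. The error at a given order

**Lemma 1.** *Put $\Lambda=\lambda S$ and*
$$L_p=\int\log(1+\Lambda f_p)\,dm,\qquad K_p=\int\frac{\Lambda f_p}{1+\Lambda f_p}\,dm,\qquad I_p=\int\frac{d\mu}{1+\Lambda f_p}.$$
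*The Kalman tracker $W_p$ has order at most $p$. It satisfies $W_p(0)=e^{-L_p}$ and $|W_p|^2=e^{-L_p}/(1+\Lambda f_p)$ on $\mathbb T$, and*
$$M_p(\lambda)=e^{-L_p}I_p+\sigma^2\big[1-e^{-L_p}(1+K_p)\big]. \tag{3}$$
*In particular, $I_p-L_p\le M_p(\lambda)\le I_p+\sigma^2L_p$.*

*Proof.* See Appendix A.

### B. Oscillation of the fitted spectrum

By (F1), $f_p\,dm\to\mu$ weakly. This does not determine the limit of (3), which is nonlinear in $f_p$. The next lemma gives the local distribution of the values of $f_p$.

**Lemma 2.** *Every sequence of orders tending to infinity has a subsequence along which $b_p\to b$ and $F_p\to F$ locally uniformly in the disk, $\nu_p\to\nu$ weakly, and the following statements hold. Here $A$ is the density of the absolutely continuous part of $\nu$.*

*(a) Almost everywhere on $\Sigma$, we have $F=\bar b$, $|b|<1$ and $A=(1+|b|^2)/(1-|b|^2)$.*

*(b) Let $\Psi(z,X)$ be measurable in $z$, continuous in $X\in[0,\infty]$, and bounded in modulus by an integrable function of $z$. Then*
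$$\int_\Sigma\Psi\Big(z,\frac f{f_p}\Big)dm\longrightarrow\int_\Sigma\int_0^{2\pi}\Psi\big(z,A+\sqrt{A^2-1}\,\cos\psi\big)\frac{d\psi}{2\pi}\,dm .$$

*(c) Outside $\Sigma$, $f_p\to0$ in $m$-measure. If the singular continuous part of $\mu$ is singular with respect to $\nu$, then $f_p\to\infty$ in $\mu_s$-measure.*

*Proof.* See Appendix B.

### C. The limiting error: main result

**Theorem 1.** *Let $p\to\infty$ along any sequence for which $\nu_p\to\nu$ weakly, and let $A$ be the density of the absolutely continuous part of $\nu$. Suppose that the singular continuous part of $\mu$ is zero or, more generally, singular with respect to $\nu$. Fix $\lambda>0$ and put*
$$\gamma=\lambda Sf,\qquad \Delta=\sqrt{\gamma^2+2A\gamma+1}.$$
*Then*
$$M_p(\lambda)\longrightarrow e^{-L}I+\sigma^2\big[1-e^{-L}(1+K)\big], \tag{4}$$
*where*
$$L=\int\log\frac{\gamma+A+\Delta}{A+1}\,dm,\qquad K=\int\frac\gamma\Delta\,dm,\qquad I=\int f\Big(1-\frac\gamma\Delta\Big)dm .$$

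*Proof.* See Appendix C.

By weak compactness, (4) gives all limit points of the error for any mixture of a spectral density and spectral lines.

**Theorem 2.** *Suppose $m(\Sigma)>0$, with $\mu_s$ arbitrary. The following statements are equivalent as $p\to\infty$:*

1. *$M_p(1)\to M_*$;*
2. *$\inf_{\lambda>0}M_p(\lambda)\to M_*$;*
3. *$a_{p,p}\to0$.*

*They hold if $f>0$ almost everywhere. If the channel is band-limited, then*
$$\inf_{p\ge1}\ \inf_{\lambda>0}M_p(\lambda)>M_* .$$

*Proof.* See Appendix D.

The AR(2) channel simulated in [1] has a positive spectrum. It and the Jakes channel therefore lie on opposite sides of this dichotomy.

**Corollary 1.** *Let $\mu$ be supported on $\Gamma=\{|\theta|\le\omega\}$, where $0<\omega<\pi$, and let $f>0$ almost everywhere on $\Gamma$. Then (4) holds along the full sequence of orders, with*
$$A=A_\omega:=\frac{\cos(\theta/2)}{\sqrt{\sin^2(\omega/2)-\sin^2(\theta/2)}}\,\mathbf 1_\Gamma .$$

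*Proof.* See Appendix E. The asymptotics of $\nu_p$ in this case go back to [15].

## IV. Application to Tracking the Jakes Channel

The Jakes channel has $r(k)=J_0(\omega k)$, where $\omega$ is the maximum Doppler shift in radians per sample. Equivalently, $\mu_s=0$ and $f=2(\omega^2-\theta^2)^{-1/2}\mathbf 1_\Gamma$. We fix $S$, let $\omega\to0$, and write $\ell=\log(1/\omega)$. The substitution $\theta=\omega\xi$ gives $L_*=\omega\ell/\pi+O(\omega)$, so
$$M_*\sim\sigma^2\omega\ell/\pi. \tag{5}$$

For $|\theta|<\pi$, define
$$s=\sin\frac\omega2,\qquad x=\frac{\sin(\theta/2)}s,\qquad g=\operatorname{arcosh}\max(1,|x|),\qquad u_p=\sqrt2\,i^pz^{p/2}T_p(x),$$
where $T_p$ is the Chebyshev polynomial.

**Lemma 3.** *For $0<\omega\le1$, $p\ge1$ and $\Lambda>0$, with absolute implied constants,*
$$\|\varphi_p-u_p\|_{L^2(\mu)}=O(\omega),\qquad L_p\le\int\log\big(1+(2\Lambda+3)e^{-2pg}\big)dm+O(\omega).$$

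*Proof.* See Appendix F.

**Theorem 3.** *For the Jakes channel,*
$$\sup_{p\ge1}\left|M_p(1)-\Big(1-\sqrt{\tfrac S{S+2}}\Big)\right|=O(\omega).$$
*In particular, $\inf_pM_p(1)/M_*\to\infty$ as $\omega\to0$.*

*Proof.* See Appendix G.

**Theorem 4.** *For the Jakes channel, let $p=p(\omega)$. The following statements are equivalent as $\omega\to0$:*

1. *$p/\log(1/\omega)\to\infty$;*
2. *$M_p(1/\omega)/M_*\to1$;*
3. *there are trackers $W$ of order at most $p$ with $M(W)/M_*\to1$.*

*Proof.* See Appendix H.

Thus the Yule–Walker coefficients with inflated process noise are asymptotically optimal whenever any tracker of the same order is. The gap in Theorem 2 remains positive at each $\omega$, but becomes negligible relative to $M_*$.

## V. Numerical Values

The table evaluates the formulas above and involves no simulation.

| SNR | Current sample only, $1/(1+S)$ | Floor of Theorem 3 ($\omega\to0$) | $M_*$ at $\omega=0.01$ |
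|---|---|---|---|
| −5 dB | 0.760 | 0.631 | 0.045 |
| 0 dB | 0.500 | 0.423 | 0.018 |
| 10 dB | 0.0909 | 0.0871 | 0.0025 |
| 20 dB | 0.00990 | 0.00985 | 0.00032 |

With $u=\sqrt{S/(S+2)}$, the ratio of the floor to $1/(1+S)$ is $(1+u^2)/(1+u)\ge2\sqrt2-2$. In the slow fading limit, the standard tracker therefore gains at most $0.82$ dB from all past observations, at every order and every SNR.

## VI. Conclusions

Exact AR coefficients do not guarantee accurate tracking. For spectra that are not purely singular, the Yule–Walker Kalman tracker is consistent exactly when the reflection coefficients tend to zero, and a band limit rules this out. In slow Jakes fading, changing one variance restores asymptotic optimality, and the order threshold is $\log(1/\omega)$.

The results concern steady-state filters designed from exact covariances. We do not bound the estimation accuracy needed when $p$ grows. The negative statements also do not apply to diagonal loading [2], which changes the coefficients by making the spectrum positive everywhere.

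## VII. Appendix

### A. Proof of Lemma 1

The steady-state Kalman filter is the causal Wiener filter for the spectrum $\lambda f_p$. Let $D_p$ be outer, with $|D_p|^2=1+\Lambda f_p$ and $D_p(0)=e^{L_p/2}$. Then $D_p=Q/\varphi_p^*$, where $Q$ is the Fejér–Riesz factor of $|\varphi_p|^2+\Lambda$. It has degree at most $p$ and no zeros in $|z|\le1$.

Applying (2) to the design spectrum gives $W_p=e^{-L_p/2}/D_p$. This proves the claims about $W_p$, and it gives
$$\int|1-W_p|^2dm=1-2e^{-L_p}+e^{-L_p}(1-K_p).$$
Now (1) yields (3). The last assertion follows from $0\le K_p\le L_p$ and $0\le I_p\le1$. ∎

### B. Proof of Lemma 2

*Step 1: two weak limits.* By Montel's theorem we may assume $b_p\to b$ and $F_p\to F$, where $|b(z)|\le|z|$ and $|F|\le1$. Put
$$\mathcal A[b,F]=\operatorname{Re}\frac{1+bF}{1-bF},\qquad \mathcal B[b,F]=\frac b{1-bF}+\overline{\Big(\frac F{1-bF}\Big)}.$$
By (F2), $\mathcal A[b_p,F_p]$ is the Poisson integral of $\nu_p$.

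We claim that $\mathcal B[b_p,F_p]$ is the Poisson integral of $b_p\nu_p$. For $0<c<1$, the harmonic functions $\mathcal A[b_p,cF_p]$ and $\mathcal B[b_p,cF_p]$ are bounded. Since $|b_p|=1$ on $\mathbb T$, their boundary values satisfy $\mathcal B=b_p\mathcal A$. As $c\uparrow1$, the measures $\mathcal A[b_p,cF_p]\,dm$ converge weakly to $\nu_p$. The claim follows because $b_p$ is continuous on $\mathbb T$.

Consequently $\nu_p\to\nu$ and $b_p\nu_p\to\tau$ weakly, where $\nu$ and $\tau$ have Poisson integrals $\mathcal A[b,F]$ and $\mathcal B[b,F]$. The boundary values of $1-bF$ are nonzero almost everywhere. By Fatou's theorem, the absolutely continuous parts of $\nu$ and $\tau$ have densities
$$A=\frac{1-|bF|^2}{|1-bF|^2},\qquad B=\frac{b(1-|F|^2)+\bar F(1-|b|^2)}{|1-bF|^2}.$$
Expanding these expressions gives
$$A^2-|B|^2=\frac{(1-|b|^2)(1-|F|^2)}{|1-bF|^2}=1-\frac{|b-\bar F|^2}{|1-bF|^2}\le1. \tag{6}$$

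*Step 2: equidistribution under the fitted spectrum.* For continuous functions $\chi,u$ on $\mathbb T$,
$$\int\chi\,u(b_p)f_p\,dm\longrightarrow\int\chi\,d\mu\int u\,dm. \tag{7}$$
Since $f_p\,dm$ is a probability measure, it suffices to take $\chi=z^j$ and $u(v)=v^k$. The case $k=0$ is (F1). For $k\ge1$ we have, on $\mathbb T$,
$$z^jb_p^kf_p=z^{j+p+1}b_p^{k-1}/(\varphi_p^*)^2.$$
Once $p+j\ge0$, the right side is analytic on the closed disk and vanishes at $0$, so its integral is zero. Conjugation handles $k<0$.

*Step 3: two inequalities for the limiting distribution.* Put $X_p=f/f_p$ on $\Sigma$. The pairs $(X_p,b_p)$ take values in the compact space $\mathcal K=[0,\infty]\times\mathbb T$. We use the compactness theorem for Young measures, that is, weak-* compactness in the dual of $L^1(\Sigma;C(\mathcal K))$. It gives a further subsequence and, for almost every $z\in\Sigma$, a probability law of a pair $(X,v)\in\mathcal K$ such that
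$$\int_\Sigma\Psi(z,X_p,b_p)\,dm\to\int_\Sigma\mathbb E_z\Psi(z,X,v)\,dm\qquad\text{for }\Psi\in L^1(\Sigma;C(\mathcal K)).$$
For nonnegative integrands that are continuous from $\mathcal K$ to $[0,\infty]$, truncation shows that the right side is at most the lower limit of the left side.

Take continuous $\chi,u\ge0$. Since $f_p=f/X_p$ on $\Sigma$, (7) gives
$$\int_\Sigma\chi f\,\mathbb E_z[u(v)/X]\,dm\le\int\chi\,d\mu\int u\,dm.$$
As $\chi$ is arbitrary, this is an inequality between measures. Comparing their absolutely continuous parts, we obtain, almost everywhere on $\Sigma$,
$$\mathbb E_z[u(v)/X]\le\int u\,dm. \tag{8}$$

Next let $|\zeta|<1$. We have $\mathbf 1_\Sigma X_p|b_p-\zeta|^2m\le|b_p-\zeta|^2\nu_p$, and the latter measures converge weakly to $(1+|\zeta|^2)\nu-2\operatorname{Re}(\bar\zeta\tau)$. The same argument gives
$$\mathbb E_z[X|v-\zeta|^2]\le(1+|\zeta|^2)A-2\operatorname{Re}(\bar\zeta B). \tag{9}$$
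In particular, $\mathbb E_zX$ and $\mathbb E_z[1/X]$ are finite. By separability and continuity, (8) and (9) hold for all $u$ and $\zeta$ outside a single null set of $z$.

*Step 4: both inequalities are tight.* Fix $z\in\Sigma$ outside that null set. For $\beta\ge0$, put
$$\zeta=e^{i\arg B}\tanh\frac\beta2,\qquad P_\zeta(v)=\frac{1-|\zeta|^2}{|v-\zeta|^2},\qquad Y=\frac X{P_\zeta(v)},$$
with any choice of argument if $B=0$. The Poisson kernel $P_\zeta$ has mean one, so (8) and (9) give
$$\mathbb E_z[1/Y]\le1,\qquad \mathbb E_zY\le A\cosh\beta-|B|\sinh\beta .$$
By Jensen's inequality, $A\cosh\beta-|B|\sinh\beta\ge1$ for every $\beta\ge0$. Letting $\beta\to\infty$ shows that $|B|<A$. Choosing $\tanh\beta=|B|/A$ then gives $A^2-|B|^2\ge1$. Thus (6) is an equality and $F=\bar b$. Since $1-bF\ne0$, this proves (a).

For this choice of $\beta$ we have $\cosh\beta=A$ and $\mathbb E_z[Y+1/Y]\le2$. Hence $Y=1$ almost surely, that is, $X=P_\zeta(v)$. Replacing $u$ by $uP_\zeta$ in (8) shows that the law of $v$ is dominated by $P_\zeta\,m$. Both are probability measures, so they are equal.

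We may therefore write $v=(e^{i\psi}+\zeta)/(1+\bar\zeta e^{i\psi})$ with $\psi$ uniform. Then
$$X=\frac{|1+\bar\zeta e^{i\psi}|^2}{1-|\zeta|^2}=A+\sqrt{A^2-1}\,\cos(\psi-\arg B),$$
which proves (b).

*Step 5: the remaining parts.* Any weak limit point of $\min(1,f_p)\mathbf 1_{\Sigma^c}\,m$ is dominated by both $\mu$ and $\mathbf 1_{\Sigma^c}m$. These measures are mutually singular, so the limit is zero. This proves the first claim in (c).

Let $\mu_{sc}$ be the singular continuous part of $\mu$. Any weak limit point of $\min(1,|\varphi_p|^2)\mu_{sc}$ is dominated by both $\mu_{sc}$ and $\nu$, so it is zero under the stated hypothesis. At an atom $\xi$, Bessel's inequality gives $\sum_p|\varphi_p(\xi)|^2\le1/\mu(\{\xi\})$, so $\varphi_p(\xi)\to0$. This proves the second claim. ∎

### C. Proof of Theorem 1

The proposed limit depends on the sequence only through $\nu$. It therefore suffices to prove it along the subsequences given by Lemma 2.

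By (c), the contribution of $\mu_s$ to $I_p$ and that of $\Sigma^c$ to $K_p$ tend to zero. On $\Sigma$ we have $\Lambda f_p=\gamma/X_p$, and (b) applies to the integrands $\gamma/(\gamma+X)$ and $fX/(\gamma+X)$.

For $L_p$, truncate the logarithm at height $c$. Uniformly in $p$, the discarded part satisfies
$$\int\big(\log(1+\Lambda f_p)-c\big)_+dm\le e^{-c}\int(1+\Lambda f_p)\,dm=e^{-c}(1+\Lambda).$$
We may thus apply (b) and (c) to the truncated integrand and then let $c\to\infty$.

For $a>d\ge0$ and uniform $\psi$,
$$\mathbb E\log(a+d\cos\psi)=\log\frac{a+\sqrt{a^2-d^2}}2,\qquad \mathbb E\frac1{a+d\cos\psi}=\frac1{\sqrt{a^2-d^2}}. \tag{10}$$
With $X=A+\sqrt{A^2-1}\cos\psi$, these formulas give
$$\mathbb E\log\Big(1+\frac\gamma X\Big)=\log\frac{\gamma+A+\Delta}{A+1},\qquad \mathbb E\frac\gamma{\gamma+X}=\frac\gamma\Delta.$$
Hence $(L_p,K_p,I_p)\to(L,K,I)$, and (3) finishes the proof. ∎

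### D. Proof of Theorem 2

Suppose $a_{p,p}\to0$. The recursion in (F2) gives $|F_p|\le|\alpha_p|+|z||F_{p+1}|$, and hence $|F_p(z)|\le\sum_{j\ge0}|\alpha_{p+j}||z|^j\to0$. Thus $\nu_p\to m$, and Theorem 1 applies with $A=1$. For $\lambda=1$ it gives $\Delta=1+\gamma$, $L=L_*$ and $I=\sigma^2K$, so the limit is $M_*$. This proves that 3 implies 1. Clearly 1 implies 2.

Now suppose $M_{p_j}(\lambda_j)\to M_*$ for some sequence of pairs $(p_j,\lambda_j)$. By (2), $W_{p_j}D\to e^{-L_*/2}$ in $H^2$. Evaluating at $0$ and using Lemma 1 gives $L_{p_j}\to L_*$. Taking moduli on $\mathbb T$ then gives
$$\lambda_jf_{p_j}\to f\quad\text{in }m\text{-measure}. \tag{11}$$

Assume $p_j\to\infty$. From any subsequence, extract one along which Lemma 2 holds and $\lambda_j$ converges in $[0,\infty]$. By (11), $f/f_{p_j}$ converges in measure on $\Sigma$ to that same constant. The law in Lemma 2(b) is therefore a point mass, so $A=1$ almost everywhere on $\Sigma$. By (a), $F=0$ there. A bounded analytic function that vanishes on a boundary set of positive measure is identically zero. Hence
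$$\alpha_{p_j}\to0\qquad\text{and}\qquad\nu_{p_j}\to m. \tag{12}$$
Taking $p_j=j$ proves that 2 implies 3.

If $f>0$ almost everywhere, then $A\ge1$ and $\int A\,dm\le1$ force $A=1$. So $F\equiv0$ for every limit in Lemma 2, and statement 3 holds. This is Rakhmanov's theorem.

Finally, let $\mu$ vanish on an open arc. Then every $\nu_p$ does too, so (12) excludes unbounded sequences $p_j$. If $p_j$ has a constant subsequence $p$, then (11) makes $f$ a constant multiple of the positive function $f_p$. This is impossible, since $f$ vanishes on an arc and $m(\Sigma)>0$. ∎

### E. Proof of Corollary 1

Take any limit in Lemma 2, and put $G=(1+bF)/(1-bF)$. Then $\arg G$ is a bounded harmonic function that vanishes at $0$. By (a), its boundary value is $0$ almost everywhere on $\Gamma$.

Since $\nu$ is supported on $\Gamma$, for $\omega<\theta<2\pi-\omega$ we have
$$G(e^{i\theta})=i\int\cot\frac{\theta-t}2\,d\nu(e^{it}).$$
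The integral is strictly decreasing in $\theta$. So, for some $\theta_0\in[\omega,2\pi-\omega]$, the argument is $\pi/2$ on $(\omega,\theta_0)$ and $-\pi/2$ on $(\theta_0,2\pi-\omega)$. Its mean is zero, which forces $\theta_0=\pi$.

The function $(1+z)(1-2z\cos\omega+z^2)^{-1/2}$ has bounded argument with these same boundary values, and it equals $1$ at $0$. It therefore equals $G$. It belongs to $H^1$, and its real part on $\mathbb T$ is $A_\omega$. Hence $\nu_p\to A_\omega m$ along the full sequence, and Theorem 1 applies. ∎

### F. Proof of Lemma 3

Let $\rho=A_\omega m$. Under $\rho$, the variable $x$ has the law of $\cos\psi$ with $\psi$ uniform. Thus $1,\sqrt2T_1,\sqrt2T_2,\dots$ are orthonormal. The identity $s^2-\sin^2\frac\theta2=\sin\frac{\omega-\theta}2\sin\frac{\omega+\theta}2$ shows that
$$d\mu/d\rho=e^{O(\omega^2)}\quad\text{uniformly on }\Gamma. \tag{13}$$

*The polynomial estimate.* Consider the $p+1$ polynomials $z^j(z-1)^{p-2j}$ and $(z+1)z^j(z-1)^{p-1-2j}$ with nonnegative exponents. Multiplied by $z^{-p/2}$, they become $(2isx)^{p-2j}$ and $2\cos(\theta/2)(2isx)^{p-1-2j}$, which are linearly independent. So every polynomial $P$ of degree at most $p$ has the form
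$$z^{-p/2}P=U(x)+2\cos(\theta/2)V(x), \tag{14}$$
where $U=c(2isx)^p+\cdots$ and $V=d(2isx)^{p-1}+\cdots$ have opposite parities. The coefficient of $z^p$ in $P$ is $c+d$. By parity, and then by expansion in Chebyshev polynomials,
$$\|P\|_\rho^2\ge\|U\|_\rho^2+4(1-s^2)\|V\|_\rho^2\ge2s^{2p}|c|^2+4(1-s^2)s^{2p-2}|d|^2. \tag{15}$$
If $c+d=1$, the last expression is at least $2s^{2p}\big(1+\frac{s^2}{2(1-s^2)}\big)^{-1}$.

On the other hand, $u_p$ is a polynomial of degree $p$ with leading coefficient $s^{-p}/\sqrt2$ and $\|u_p\|_\rho=1$. Since $q_p$ is the least squared $L^2(\mu)$ norm of a monic polynomial of degree $p$, (13) gives
$$q_p=2s^{2p}e^{O(\omega^2)}. \tag{16}$$
Therefore $\langle u_p,\varphi_p\rangle_\mu=s^{-p}\sqrt{q_p/2}=1+O(\omega^2)$. Also $\|u_p\|_\mu^2=1+O(\omega^2)$. It follows that $\|\varphi_p-u_p\|_\mu^2=O(\omega^2)$.

*The bound on $L_p$.* We use the standard formula $g=\frac1{2\pi}\int_0^\pi\log|4(x^2-\cos^2\psi)|\,d\psi$. For each $\psi$, the function $4s^2(x^2-\cos^2\psi)$ has the form $2(\cos\theta'-\cos\theta)$, whose log-modulus has mean zero in $\theta$. Hence $\int g\,dm=-\log s$. By (F1), $\int\log|\varphi_p|^2dm=-\log q_p$. Together with (16), these identities give
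$$L_p=\int\log\big[2(\Lambda+|\varphi_p|^2)e^{-2pg}\big]dm+O(\omega^2). \tag{17}$$

On $\Gamma$ we have $g=0$, and the integrand is at most $\log(1+2\Lambda)+2|\varphi_p|^2$. Since $f\ge2/\omega$ there, the second term contributes at most $\omega$.

Outside $\Gamma$, apply (14) to $P=\varphi_p-u_p$. By (15), $U$ and $V$ have norm $O(\omega)$. The Cauchy–Schwarz inequality in the Chebyshev basis gives
$$|U(x)|^2\le2\|U\|_\rho^2\sum_{k=0}^pe^{2kg}\le\frac{2\|U\|_\rho^2\,e^{2pg}}{1-x^{-2}},$$
and likewise for $V$. Put $e_p=e^{-2pg}$ and $\eta=C\omega(1-x^{-2})^{-1/2}$, with $C$ a large absolute constant. Then $\sqrt2|\varphi_p|e^{-pg}\le1+e_p+\eta$. Since $e_p\le1$, the bracket in (17) is at most
$$2\Lambda e_p+(1+e_p+\eta)^2\le(1+\eta)^2\big(1+(2\Lambda+3)e_p\big).$$
Finally, substituting $\cos(\theta/2)$ as the variable shows that $\int_{\Gamma^c}(1-x^{-2})^{-1/2}dm=1$. The factor $(1+\eta)^2$ therefore contributes at most $2C\omega$ to (17). ∎

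### G. Proof of Theorem 3

For $|\theta|\le\pi$,
$$e^{-g}\le\min(1,1/|x|)\le\min\Big(1,\frac{\pi\omega}{2|\theta|}\Big). \tag{18}$$
Lemma 3 with $\Lambda=S$ gives $L_p\le(2S+3)\int e^{-2g}dm+O(\omega)=O(\omega)$, uniformly in $p$. By Lemma 1, $M_p(1)=I_p+O(\omega)$.

The map $t\mapsto t^2/(t^2+S)$ is bounded and Lipschitz. Lemma 3 and (13) therefore give
$$I_p=\int\frac{|\varphi_p|^2}{|\varphi_p|^2+S}\,d\mu=\int\frac{|u_p|^2}{|u_p|^2+S}\,d\rho+O(\omega).$$
Under $\rho$, $|u_p|^2$ is distributed as $1+\cos2p\psi$, whose law does not depend on $p$. By (10), the last integral equals $1-S/\sqrt{(S+1)^2-1}=1-\sqrt{S/(S+2)}$. The second assertion follows from (5). ∎

### H. Proof of Theorem 4

*1 implies 2.* Here $\Lambda=S/\omega$, so $I_p\le\Lambda^{-1}\int|\varphi_p|^2d\mu=O(\omega)$. Put $n=\log(2\Lambda+3)=\ell+O(1)$. In the bound of Lemma 3, the arc $\Gamma$ contributes $\omega\ell/\pi+O(\omega)$.

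Outside $\Gamma$, the inequality $\log(1+t)\le nt^{1/n}$ bounds the contribution by
$$e\,n\int_{\Gamma^c}|x|^{-2p/n}dm=\frac{e\,n\,\omega}\pi\int_1^{\pi/\omega}x(\omega\xi)^{-2p/n}d\xi .$$
We have $p/n\to\infty$ and $x(\omega\xi)\to\xi>1$. By (18), the integrand is eventually dominated by $\min(1,\pi^2/(4\xi^2))$. The last integral thus tends to zero.

Lemma 1 now gives $M_p(1/\omega)\le(1+o(1))\sigma^2\omega\ell/\pi$. Since $M_p\ge M_*$, statement 2 follows from (5).

*2 implies 3.* By Lemma 1, the Kalman tracker has order at most $p$.

*3 implies 1.* The idea is that a nearly optimal $\log|W|^2$ must jump by about $\ell$ at the band edge, while each zero or pole can supply only a bounded part of this jump.

Put $Z=e^{L_*/2}WD\in H^2$. By (2) and (5), $\varepsilon:=\int|Z-1|^2dm=o(\omega\ell)$. Also $|Z(0)-1|^2\le\varepsilon$. Jensen's inequality $\int\log|Z|\,dm\ge\log|Z(0)|$ gives
$$\int\big(|Z|^2-1-\log|Z|^2\big)dm\le\int|Z-Z(0)|^2dm+|Z(0)|^2-1-\log|Z(0)|^2=O(\varepsilon).$$
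The integrand on the left is nonnegative, and $|\log t|\le1+(t-1-\log t)$ for all $t>0$. Hence
$$\int_0^{2\omega}\big|\log|Z(e^{i\theta})|^2\big|\,d\theta\le2\omega+O(\varepsilon)=o(\omega\ell). \tag{19}$$

Fix $\delta\in(0,1)$ and define the linear functional
$$\mathcal J(u)=\int_{\delta\omega}^{\omega}\big[u(e^{i(\omega+t)})-u(e^{i(\omega-t)})\big]\frac{dt}t .$$
We have $\log|W|^2=\log|Z|^2-\log(1+Sf)-L_*$. By (19), $\mathcal J(\log|Z|^2)=o(\ell)$. Since $f\ge2/\omega$ inside the band and $f=0$ outside it,
$$\mathcal J(\log|W|^2)\ge(1-o(1))\,\ell\log(1/\delta). \tag{20}$$

Now let $\zeta\in\mathbb C$ and $v=\tan(t/2)$. Then
$$e^{i(\omega\pm t)}-\zeta=\frac{c_0\pm c_1v}{1\mp iv},\qquad c_0=e^{i\omega}-\zeta,\quad c_1=i(e^{i\omega}+\zeta).$$
If $c_0c_1=0$, then $\mathcal J(\log|z-\zeta|)=0$. Otherwise put $c=|c_0/c_1|$. Using $dt/t\le dt/\sin t=dv/v$, we get
$$\big|\mathcal J(\log|z-\zeta|)\big|\le\int_0^\infty\log\Big|\frac{v+c}{v-c}\Big|\frac{dv}v=\frac{\pi^2}2 .$$
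The function $W$ has at most $2p$ finite zeros and poles in total, so $|\mathcal J(\log|W|^2)|\le2\pi^2p$. Comparing with (20) gives
$$\liminf_{\omega\to0}\frac p\ell\ge\frac{\log(1/\delta)}{2\pi^2}.$$
Since $\delta$ is arbitrary, $p/\ell\to\infty$. ∎
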